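\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ch}{ch_{\max}}

\title{The Complexity of Minimax Robust Design\\ for M-Estimated Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a finite design space, designs that are minimax against a misspecified response, for Least Squares and asymptotically for M-estimation, minimize a weighted average of variance and maximum squared bias. This loss is not convex in the design weights. We determine how well it can be minimized in polynomial time when these weights vary continuously. With $p$ regressors, solving one convex program and capping the resulting weights gives a design within a factor of essentially $1+\sqrt p$ of minimax. If the emphasis on bias may depend on the size of the design space, the exponent $1/2$ cannot be lowered unless $\mathrm P=\mathrm{NP}$, and no efficiently checkable equivalence theorem can certify a lower exponent unless $\mathrm{NP}=\mathrm{coNP}$. If the emphasis on bias is fixed, at any rational value strictly between $0$ and $1$, a constant factor is attainable, but factors arbitrarily close to one are not unless $\mathrm P=\mathrm{NP}$. For fixed $p$ they are attainable. The hardness results concern the worst case over design spaces and regressors.
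\end{abstract}

\noindent\textit{Keywords:} approximation algorithm; equivalence theorem; finite design space; misspecified model; NP-hardness; regression design.

\section{Introduction and summary}

Box and Draper (1959) and Huber (1975) asked that a regression design control the bias caused by an incorrect response function as well as the variance of the estimates. Wiens (2015) surveys the resulting theory. On a finite design space it leads to an explicit loss $I_\nu$, which puts weight $\nu$ on bias and $1-\nu$ on variance. Hu and Wiens (2026) showed that the same loss governs M-estimation asymptotically. One minimization therefore supplies the minimax design for a large class of estimates.

It remains to carry out this minimization. For the classical criteria, difficulties arise only from the requirement that the numbers of runs be integers (Welch, 1982; \v Cern\'y and Hlad\'ik, 2012; Nikolov et al., 2019). With continuous weights those problems are convex, and equivalence theorems in the manner of Kiefer and Wolfowitz (1960) certify their solutions. Robust criteria are not convex. They have been treated by simulated annealing (Fang and Wiens, 2000), by the sequential addition of points (Wiens, 2018; Hu and Wiens, 2026) and, in a related problem, by difference-of-convex programming (Yzenbrandt and Zhou, 2022). We know of no polynomial-time guarantee that such methods come near the global minimum of $I_\nu$, and of no earlier hardness result for this loss with continuous weights.

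In this article we show that the difficulty is intrinsic, and we find its size. In \S\ref{sec:problem} we state the problem and a convex lower bound. In \S\ref{sec:construction} we turn the solution of the convex problem into a design whose loss is at most $1+\sqrt p$ times the minimum, where $p$ is the number of regressors. We also give an approximation scheme for fixed $p$.

In \S\ref{sec:hardness} we show that these guarantees are of the best possible kind, unless $\mathrm P=\mathrm{NP}$. For each fixed rational $\nu\in(0,1)$, including the customary $\nu=1/2$, there is a factor exceeding one that no polynomial-time algorithm can guarantee. When $\nu$ is scaled with the size of the design space, the factor $p^{1/2-\epsilon}$ cannot be guaranteed for any $\epsilon>0$. A consequence, unless $\mathrm{NP}=\mathrm{coNP}$, is that $I_\nu$ has no efficiently checkable equivalence theorem, even a very inexact one. The implications and limits of these results are discussed in \S\ref{sec:discussion}. All proofs are given in the Appendix.

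\section{Minimax robustness of design}\label{sec:problem}

\subsection{The design problem}

The design space is $\chi=\{x_1,\dots,x_N\}$, and $n$ observations are to be made with means
\[
E[Y(x_i)]=f_i^\T\theta+\tau(x_i),\qquad
\sum_{i=1}^N f_i\tau(x_i)=0,\qquad \sum_{i=1}^N\tau^2(x_i)\le\kappa^2/n .
\]
The $N\times p$ matrix $F$ with rows $f_i^\T$ has rank $p<N$. Its rows may repeat, as they do when points of $\chi$ differ only in a factor omitted from the fitted model. Let the columns of $Q$ be an orthonormal basis of the column space of $F$. A \emph{design} is a probability vector $\xi=(\xi_1,\dots,\xi_N)$. With $D=\operatorname{diag}(\xi)$, $R=Q^\T DQ$ and $S=Q^\T D^2Q$, define
\begin{equation}\label{loss}
V(\xi)=\tr R^{-1},\quad B(\xi)=\ch\,(R^{-1}SR^{-1}),\quad
I_\nu(\xi)=(1-\nu)V(\xi)+\nu B(\xi),
\end{equation}
where $\ch$ is the largest eigenvalue. These are infinite if $R$ is singular. Write $I_\nu^*=\min_\xi I_\nu(\xi)$.

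Hu and Wiens (2026, Theorem 2) consider M-estimates with a smooth, odd, monotone score and i.i.d.\ symmetric errors. They show that the maximum over $\tau$ of the asymptotic integrated mean squared error of the predictions is
\[
n^{-1}(\sigma_M^2+\kappa^2)\,I_\nu(\xi),\qquad \nu=\kappa^2/(\sigma_M^2+\kappa^2).
\]
Here $\sigma_M^2$ is the asymptotic variance of the corresponding estimate of location. Our results concern the function (\ref{loss}), and so apply to all of these estimates at once.

In the original parametrization, put $A=F^\T F$, $M=F^\T DF$ and $G=M^{-1}F^\T D$. Then $GF=I_p$ and
\begin{equation}\label{orig}
V(\xi)=\tr AM^{-1},\qquad B(\xi)=\ch\,(G^\T AG).
\end{equation}
Since $S\preceq R$, and $R^{-1}Q^\T D$ is a left inverse of $Q$, we have
\begin{equation}\label{order}
1\le B(\xi)\le V(\xi).
\end{equation}
The uniform design has $B=1$ and $V=Np$.

An algorithm receives rational $F$ and $\nu$ and returns a rational design. Running time is measured against the length of the input. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

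\subsection{A convex lower bound}

Let $L=(l_1,\dots,l_N)$ be any $p\times N$ matrix with $LQ=I_p$. Define
\[
V_L=\Big(\sum_{i=1}^N|l_i|\Big)^2,\qquad B_L=\|L\|^2,\qquad
\Phi_\nu^*=\min_{LQ=I_p}\{(1-\nu)V_L+\nu B_L\}.
\]
This is a convex program, with the following meaning. If $\bar Y_i$ is the average response at $x_i$, then $\sum l_i\bar Y_i$ is unbiased for the coefficients in the basis $Q$ when $\tau=0$. Its variance term is $\sum|l_i|^2/\xi_i$, which is minimized by $\xi_i\propto|l_i|$ with value $V_L$. Its maximum bias term is $B_L$. Thus $\Phi_\nu^*$ is the minimax loss when such a linear estimate is chosen together with the design.

The representation of the variance goes back to Elfving (1952); see also Sagnol (2011). Changing the estimate in order to reduce bias is the idea of Karson et al.\ (1969), Sacks and Ylvisaker (1984) and Wiens (1998, 2000).

\begin{lemma}\label{lem:lower}
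If $R$ is non-singular then $L=R^{-1}Q^\T D$ has $B_L=B(\xi)$ and $V_L\le V(\xi)$. Hence $\Phi_\nu^*\le I_\nu^*$.
\end{lemma}

\section{Construction of nearly minimax designs}\label{sec:construction}

The design $\xi_i\propto|l_i|$ is suited to the estimate $L$, but it can be badly biased when used with an ordinary M-estimate. The remedy is to cap its weights. Designs with bounded weights have a long history (Fedorov, 1989). What is needed here is a cap whose cost does not depend on $N$.

\begin{theorem}\label{thm:cap}
Let $LQ=I_p$ and $s>0$. The design
\begin{equation}\label{cap}
\xi_i\propto\min\big\{|l_i|,\ sB_L/\sqrt{V_L}\big\}
\end{equation}
satisfies
\[
B(\xi)\le(1+s)B_L,\qquad V(\xi)\le(1+p/s)V_L .
\]
Consequently, for every $F$ and $\nu\in[0,1]$,
\[
\Phi_\nu^*\le I_\nu^*\le(1+\sqrt p)\,\Phi_\nu^* .
\]
For $\epsilon\in(0,1)$, a design with $I_\nu(\xi)\le(1+\epsilon)(1+\sqrt p)I_\nu^*$ can be found in time polynomial in $1/\epsilon$ and the length of the input.
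\end{theorem}

The theorem also applies when variance and bias are constrained separately. Suppose that some design has $V\le V_0$ and $B\le B_0$, and let $0<a<1$. Minimize the convex function $\max\{V_L/V_0,B_L/B_0\}$ and take $s=p^a$. By Lemma \ref{lem:lower} the resulting design has
\begin{equation}\label{bicriteria}
B\le(1+p^a)B_0,\qquad V\le(1+p^{1-a})V_0,
\end{equation}
up to the accuracy of the minimization.

For a fixed number of regressors the global minimum can be approached as closely as desired. The reason is that the problem becomes convex once $R$ is held fixed.

\begin{theorem}\label{thm:fixedp}
For $\epsilon\in(0,1)$, a design with $I_\nu(\xi)\le(1+\epsilon)I_\nu^*$ can be found by solving $(Np/\epsilon)^{O(p^2)}$ convex programs. For fixed $p$ the total time is polynomial in $1/\epsilon$ and the length of the input.
\end{theorem}

\section{Hardness of minimax design}\label{sec:hardness}

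\subsection{Fixed emphasis on bias}

By (\ref{order}) we have $(1-\nu)V\le I_\nu\le V$. The classical I-optimal design, which minimizes $V$, therefore has loss at most $I_\nu^*/(1-\nu)$. So for fixed $\nu<1$ a constant factor is attainable. It cannot be brought arbitrarily close to one.

\begin{theorem}\label{thm:fixednu}
For each rational $\nu\in(0,1)$ there is $\epsilon_\nu>0$ with the following property. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every $F$, a design with $I_\nu(\xi)\le(1+\epsilon_\nu)I_\nu^*$.
\end{theorem}

The proof uses a model for paired comparisons with an order effect. The permitted pairs are the edges of a graph, and a nearly minimax design is shown to contain a long path. The mechanism resembles that behind the hardness of detecting degeneracy in linear programs (Chandrasekaran et al., 1982).

\subsection{The $\sqrt p$ barrier}

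The bound on $\tau$ applies to a sum over $\chi$. If the \emph{average} of $\tau^2$ is to be bounded by $\sigma_M^2/n$, then $\kappa^2=N\sigma_M^2$ and $\nu=N/(N+1)$. On this scale the guarantee of Theorem \ref{thm:cap} is essentially the best possible.

\begin{theorem}\label{thm:main}
Fix $\epsilon>0$. Statements (i) and (ii) hold unless $\mathrm P=\mathrm{NP}$, even if only large $p$ are considered.
\begin{enumerate}
\item[(i)] For $\nu=N/(N+1)$, no polynomial-time algorithm returns, for every $F$, a design with $I_\nu(\xi)\le p^{1/2-\epsilon}I_\nu^*$.
\item[(ii)] Fix $a\in(0,1)$. No polynomial-time algorithm, given any $F,V_0,B_0$ for which some design has $V\le V_0$ and $B\le B_0$, always returns a design with
\[
B\le p^{a-\epsilon}B_0\quad\text{and}\quad V\le p^{1-a-\epsilon}V_0 .
\]
\end{enumerate}
Without any complexity assumption:
\begin{enumerate}
\item[(iii)] There are a constant $c>0$ and matrices $F$, with $p\to\infty$ and $\nu=N/(N+1)$, for which $I_\nu^*\ge c\sqrt p\,(\log p)^{-5}\,\Phi_\nu^*$.
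\end{enumerate}
\end{theorem}

Part (ii) matches (\ref{bicriteria}) along the whole trade-off between bias and variance.

We now describe the matrices. Take a Boolean formula that is a conjunction of clauses, each containing between one and three literals. For every variable, append the clause consisting of that variable and its negation. Let there now be $m$ clauses and $q\le m$ variables. A literal is a pair $(j,\sigma)$, where $j$ is a variable and $\sigma=\pm1$. Let $s$ and $t$ be powers of $4$ with $6m\le s\le t$, and put
\[
d=6\log_2(4s),\qquad K=2^d,\qquad H=Kt^2,\qquad \gamma=(st)^{-1/2}.
\]
Define matrices $P$ and $Z$ with a common set of rows. There is one row for each clause $c$, each literal $(j,\sigma)$ of $c$, and each $z\in\{-1,1\}^d$. These rows are, respectively,
\[
K^{-1/2}(e_c^\T,\ e_j^\T\otimes z^\T)\in\mathbb R^{m+qd}
\qquad\text{and}\qquad K^{-1/2}\sigma z^\T\in\mathbb R^d,
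\]
where $e_c$ and $e_j$ are coordinate vectors. The $K$ rows belonging to one literal of one clause form a \emph{cluster}. With $C=H^{-1/2}I_d\otimes1_H$, let
\begin{equation}\label{instance}
F=\begin{pmatrix}I_t\otimes P&\gamma\,1_t\otimes Z\\ 0&C\end{pmatrix}.
\end{equation}
All entries are rational. There are $t$ copies of the formula, each with its own parameters $\alpha_r$. There are also $d$ common parameters $\beta$, which the rows of $C$ measure directly.

\begin{lemma}\label{lem:gap}
For the matrix (\ref{instance}):
\begin{enumerate}
\item[(a)] if the formula is satisfiable, some design has $V\le288m^3d^2H$ and $B\le24m$;
\item[(b)] if it is not, every design has $V>Ht/(48d^2s)$ or $B>s/(24m)$.
\end{enumerate}
\end{lemma}

To keep the variance small, a design must give the copies much larger weights than the rows of $C$. To keep the bias of $\hat\beta$ small, the heavily weighted rows must then nearly satisfy a linear relation $Z=PX$. Such a relation encodes a satisfying assignment. Selecting consistent subsets of linear relations is a familiar source of hardness (Amaldi and Kann, 1995; Hardt and Moitra, 2013); here the selection is forced by the bias term.

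\subsection{Equivalence theorems}

A classical equivalence theorem provides an easily checked condition, met by nearly optimal designs, that guarantees their efficiency. To formalize this, let a \emph{test of accuracy} $\varrho(p)$ be a polynomial-time procedure that receives $F$, $\nu$, a design and auxiliary data, and has two properties. It accepts only designs with $I_\nu(\xi)\le\varrho(p)I_\nu^*$. For every $F$ and $\nu$ with $p$ large enough, it accepts some design and data of polynomially bounded length.

\begin{corollary}\label{cor:equiv}
Unless $\mathrm{NP}=\mathrm{coNP}$, there is no test of accuracy $p^{1/2-\epsilon}$ for any $\epsilon>0$.
\end{corollary}

\section{Examples, implementations and discussion}\label{sec:discussion}

The lower bound is sometimes attained. Consider a one-way layout in which $N_j$ points of $\chi$ belong to group $j$. The constraint $LQ=I_p$ forces the sum of $|l_i|$ over this group to be at least $\sqrt{N_j}$. Give group $j$ mass proportional to $\sqrt{N_j}$, spread uniformly. This design has $B=1$ and $V=(\sum_j\sqrt{N_j})^2$, so that $I_\nu^*=\Phi_\nu^*$.

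With $t$ groups of size one and one group of size $t^2$, the minimax weights differ by a factor of $t$. The variance is $4t^2$, against about $t^3$ for the uniform design. The matrix (\ref{instance}) can be viewed as a layout of this kind, with a weak coupling between the small groups and the large one.

In this example the best member of the family (\ref{cap}) is uncapped. In practice one should therefore search over $s$, and may then improve the result by a local method. For any design, however obtained, $\Phi_\nu^*/I_\nu(\xi)$ is a computable lower bound on its efficiency.

The hardness results are statements about the worst case. They imply that, unless $\mathrm P=\mathrm{NP}$, no polynomial number of steps of a sequential algorithm comes close to the minimax design on all design spaces. They do not suggest that the published designs for low-degree polynomials are poor. We do not know the complexity for structured families, such as polynomial regression of growing degree.

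The difficulty comes from requiring that the estimate weight all observations equally. If a linear estimate is chosen along with the design, the problem is convex. By Theorems \ref{thm:cap} and \ref{thm:main}(iii), the largest possible gain from doing so is a factor of $\sqrt p$, up to logarithms.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\section*{Appendix: Proofs}

\noindent\textit{Remark on arithmetic.} Convex functions over the bounded convex sets used below can be minimized to any given accuracy in polynomial time by the ellipsoid method (Gr\"otschel et al., 1988). The matrix $Q$ may be irrational. However, exact Gram--Schmidt orthogonalization followed by approximate normalization gives a rational basis whose Gram matrix lies between $(1-\delta)I_p$ and $(1+\delta)I_p$. By (\ref{orig}), using it in place of $Q$ changes $V$ and $B$ by factors $1+O(\delta)$. Rounding the norms and the cap in (\ref{cap}) has an effect of the same order on the bounds below. We absorb these factors into $1+\epsilon$.

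\subsection{Proof of Lemma \ref{lem:lower}}

We have $LL^\T=R^{-1}SR^{-1}$, so $B_L=B(\xi)$. Also $l_i=0$ when $\xi_i=0$, and $\sum_{\xi_i>0}l_il_i^\T/\xi_i=R^{-1}$. By the Cauchy--Schwarz inequality, $V_L\le\sum_{\xi_i>0}|l_i|^2/\xi_i=V(\xi)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:cap}}

Put $h=sB_L/\sqrt{V_L}$, $w_i=\min\{1,|l_i|/h\}$ and $W=\operatorname{diag}(w)$, so that $\xi=w/\sum w_i$. Discard the indices with $l_i=0$. The remaining rows of $Q$ have a left inverse, so $R_w=Q^\T WQ$ is non-singular. With $L_w=R_w^{-1}Q^\T W$,
\[
0\preceq(L-L_w)W^{-1}(L-L_w)^\T=LW^{-1}L^\T-R_w^{-1}.
\]
Since $1/w_i\le1+h/|l_i|$, it follows that
\[
R_w^{-1}\preceq LL^\T+h\sum_i l_il_i^\T/|l_i| .
\]
The last term has trace $h\sqrt{V_L}=sB_L$. Hence
\[
\ch R_w^{-1}\le(1+s)B_L,\qquad \tr R_w^{-1}\le(p+s)B_L .
\]
The bias is unchanged by rescaling the weights, and $W^2\preceq W$. Thus $B(\xi)\le\ch R_w^{-1}\le(1+s)B_L$. Also $\sum w_i\le\sqrt{V_L}/h=V_L/(sB_L)$, so that
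\[
V(\xi)=\Big(\sum w_i\Big)\tr R_w^{-1}\le(1+p/s)V_L .
\]
Now take $s=\sqrt p$, let $L$ attain $\Phi_\nu^*$, and apply Lemma \ref{lem:lower}.

For the running time, note that $1\le B_L\le V_L$ for every left inverse, and that $L=Q^\T$ has $V_L\le Np$. The minimum therefore lies in $[1,Np]$ and is attained with $\|L\|^2\le Np$. So absolute accuracy $\epsilon$ in a bounded convex program suffices. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:fixedp}}

A design with $V>Np$ is no better than the uniform design. There is thus a minimax design $\xi^*$ with $V(\xi^*)\le Np$, and so with $R(\xi^*)\succeq I_p/(Np)$.

Let $\delta$ be a small constant multiple of $\epsilon$. Consider all symmetric matrices $R_0\succeq I_p/(2Np)$ whose entries are multiples of $\delta/(Np^2)$ in $[-2,2]$. There are $(Np/\epsilon)^{O(p^2)}$ of them, and one satisfies $\|R(\xi^*)-R_0\|\le\delta/(2Np)$. For each, solve the convex program
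\[
\text{minimize }\ (1-\nu)\tr R_0^{-1}+\nu\|R_0^{-1}Q^\T D(\xi)\|^2
\quad\text{subject to }\ \|R(\xi)-R_0\|\le\delta/(Np).
\]
A feasible design satisfies
\[
\|R_0^{-1}R(\xi)-I_p\|\le2\delta,\qquad (1-2\delta)R_0\preceq R(\xi)\preceq(1+2\delta)R_0 .
\]
Since $B(\xi)=\|R(\xi)^{-1}Q^\T D(\xi)\|^2$, the objective is within a factor $1+O(\delta)$ of $I_\nu(\xi)$ on the feasible set. The design $\xi^*$ is feasible for one of the programs, with slack that allows for an inexact solution. As $I_\nu\ge1$, solving to absolute accuracy $\delta$ and keeping the best design gives a loss of at most $(1+O(\delta))I_\nu^*$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:fixednu}}

We use the following theorem of Bazgan et al.\ (1999): unless $\mathrm P=\mathrm{NP}$, the longest path cannot be approximated within any constant factor in polynomial time, even in cubic Hamiltonian graphs. In particular one cannot always find, in a Hamiltonian graph, a simple path through half of the vertices.

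Put $\mu=\nu/(1-\nu)$ and $\Lambda=1+\mu/2$, so that $I_\nu$ is proportional to $V+\mu B$. Constants in $O(\cdot)$ depend only on $\mu$.

\medskip\noindent\textit{The design space.} Take a Hamiltonian graph on vertices $1,\dots,k-1$, with $k$ large. Replace each edge by two opposite arcs. Add vertices $0$ and $k$, with arcs $0\to u$ and $u\to k$ for $1\le u\le k-1$. The parameters are $\alpha_1,\dots,\alpha_k,\beta$, and we set $\alpha_0=0$. The design space has the following points:
\begin{itemize}
\item for each arc $e=(u\to u')$, a point with $f_e^\T\theta=\alpha_{u'}-\alpha_u+\beta$;
\item one point with $f_*^\T\theta=\Lambda\beta$;
\item $k^7$ points with regressor $k^{-2}c$, where $c^\T\theta=\alpha_k+(1+\Lambda)k\beta$.
\end{itemize}
Call points of the first two kinds \emph{main} points. There are at most $k^2$ of them. We have $A=k^3cc^\T+A_0$, where $A_0=\sum_{\rm main}f_if_i^\T$.

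\medskip\noindent\textit{A good design.} There is a directed path of $k$ arcs from $0$ to $k$ through all vertices. Put mass $1/(2k)$ on each of these arcs and mass $1/2$ on $f_*$. These $k+1$ regressors form a basis. If a vector $g$ has coefficients $a_i$ in this basis, then $g^\T M^{-1}g=\sum a_i^2/\xi_i$ and $|G^\T g|^2=\sum a_i^2$.

The vector $c$ has coefficient $1$ on each arc and $k$ on $f_*$. Hence $c^\T M^{-1}c=4k^2$ and $|G^\T c|^2=k^2+k$. A main regressor has coefficients in $\{0,\pm1\}$ on the arcs, and a coefficient of modulus at most $2k$ on $f_*$. Hence $\tr A_0M^{-1}\le10k^4$. Since $GG^\T\preceq M^{-1}$, (\ref{orig}) gives
\begin{equation}\label{good}
V+\mu B\le k^5\{4+\mu+O(1/k)\}.
\end{equation}

\noindent\textit{Structure of a nearly minimax design.} Let $\delta>0$ be small and put $\epsilon_\nu=\delta^2/(8+2\mu)$. Suppose that $I_\nu(\xi)\le(1+\epsilon_\nu)I_\nu^*$. By (\ref{orig}),
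\begin{equation}\label{contrast}
V+\mu B\ge k^3\{c^\T M^{-1}c+\mu(\xi_*f_*^\T M^{-1}c)^2\}.
\end{equation}
Comparison with (\ref{good}) shows that $c^\T M^{-1}c=O(k^2)$. Let $\xi'$ be the total mass on points of the third kind, and let $\omega=\xi'k^{-4}c^\T M^{-1}c=O(k^{-2})$. Define
\[
z=\frac{M^{-1}c}{k(1-\omega)},\qquad g_i=f_i^\T z,\qquad y_i=\xi_ig_i .
\]
From now on sums are over main points. We have
\begin{equation}\label{unbiased}
\sum y_if_i=c/k .
\end{equation}
Put $v=\sum\xi_ig_i^2=c^\T z/k$, $x=y_*$ and $\lambda=\sum|y_i|$. By (\ref{good}) and (\ref{contrast}), for large $k$,
\[
v+\mu x^2\le4+\mu+\delta^2 .
\]
The $\beta$-coordinate of (\ref{unbiased}) gives $\sum y_i=2-(\mu/2)(x-1)$. With $\zeta=\lambda-\sum y_i$, which is twice the sum of the negative parts of the $y_i$, we obtain the identity
\[
v+\mu x^2-(4+\mu)=(v-\lambda^2)+(\lambda-2)^2+\mu(x-1)^2+4\zeta .
\]
All four terms are non-negative, the first by the Cauchy--Schwarz inequality. So each is at most $\delta^2$. Moreover $\sum\xi_i(|g_i|-\lambda)^2\le v-\lambda^2$, whence
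\[
\sum|y_i|\,\big||g_i|-\lambda\big|\le\{v(v-\lambda^2)\}^{1/2}=O(\delta).
\]
It follows that
\begin{equation}\label{flat}
\sum|y_i|\,\big||g_i|-2\big|=O(\delta),\qquad \zeta=O(\delta),\qquad v=4+O(\delta).
\end{equation}
Since $x=1+O(\delta)$, we get $g_*=2+O(\delta)$.

Write $z_1,\dots,z_k,z_\beta$ for the coordinates of $z$, and set $z_0=0$. Then $z_\beta=2/\Lambda+O(\delta)$. For small $\delta$, therefore, $z_\beta$ is positive and $2-z_\beta$ is bounded away from zero. Further,
\begin{equation}\label{potential}
z_k/k=v-(1+\Lambda)z_\beta=2-z_\beta+O(\delta).
\end{equation}

\noindent\textit{Extracting a path.} By the $\alpha$-coordinates of (\ref{unbiased}), the numbers $ky_e$ form a signed unit flow from $0$ to $k$. Reverse the arcs with $y_e<0$. In polynomial time, decompose the flow into cycles and simple paths from $0$ to $k$, the paths having total weight one. Along any one of these paths $\pi$,
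\[
z_k=\sum_{e\in\pi}\operatorname{sign}(y_e)(g_e-z_\beta)
\le\sum_{e\in\pi}\Big\{(2-z_\beta)+\big||g_e|-2\big|+2z_\beta\,1(y_e<0)\Big\}.
\]
Average over the paths. Arc $e$ receives total weight at most $k|y_e|$. If $\bar\ell$ is the average path length, (\ref{flat}) gives
\[
z_k\le(2-z_\beta)\bar\ell+O(\delta k).
\]
By (\ref{potential}), $\bar\ell\ge(1-O(\delta))k$. For $\delta$ small enough, the interior of the longest of these paths is a simple path through at least half of the vertices of the original graph. The cited theorem completes the proof. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:gap}}

Within a cluster, $\sum z=0$ and $\sum zz^\T=KI_d$. Hence $P^\T P$ is diagonal with entries in $[1,3m]$, and $Z^\T Z\preceq3mI_d$. Also $C^\T C=I_d$, and
\begin{equation}\label{coupling}
\|\gamma\,1_t\otimes Z\|^2\le3m/s\le1/2 .
\end{equation}
Use the inequalities $\frac12|u|^2-|u'|^2\le|u+u'|^2\le2|u|^2+2|u'|^2$ on the upper block of $F\theta$. They give $\frac12I_p\preceq A\preceq6mI_p$. By (\ref{orig}),
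\begin{equation}\label{compare}
\tfrac12\tr M^{-1}\le V\le6m\tr M^{-1},\qquad \tfrac12\|G\|^2\le B\le6m\|G\|^2 .
\end{equation}

\noindent\textit{Proof of (a).} Let $(\sigma_1,\dots,\sigma_q)$ be a satisfying assignment. In every copy give weight $1$ to the clusters of true literals and weight $0$ to the others. Give weight $1/t$ to each row of $C$. The total weight is at most $(3m+d)Kt\le4mdKt$.

Let $X$ be the $(m+qd)\times d$ matrix whose first $m$ rows vanish and whose remaining blocks are $\sigma_jI_d$. Then $Z=PX$ on the clusters of true literals. So on the support of the design, $F=F_0T$, where
\[
F_0=\begin{pmatrix}I_t\otimes P&0\\0&C\end{pmatrix},\qquad
T=\begin{pmatrix}I&\gamma\,1_t\otimes X\\0&I_d\end{pmatrix},\qquad
\|T^{-1}\|\le1+\sqrt{q/s}\le2 .
\]
Let $W$ be the diagonal matrix of the weights in one copy. Each clause contains a true literal, and each variable has a true literal in its appended clause. Hence $P^\T WP$ is diagonal with entries at least $1$.

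For $F_0$, the matrix $G$ is block diagonal with blocks $(P^\T WP)^{-1}P^\T W$ and $C^\T$. These have norm at most $1$, because $W^2=W$. The inverse information matrix of $F_0$, for the unnormalized weights, has trace at most $t(m+qd)+td\le3mdt$. Passing to $F$ and normalizing the weights gives
\[
\|G\|\le2,\qquad \tr M^{-1}\le4\cdot3mdt\cdot4mdKt=48m^2d^2H .
\]
Now (a) follows from (\ref{compare}).

\medskip\noindent\textit{Proof of (b).} Suppose that a design has $V\le Ht/(48d^2s)$ and $B\le s/(24m)$. We construct a satisfying assignment. By (\ref{compare}),
\[
\|G\|\le b:=\sqrt{s/(12m)},\qquad \tr M^{-1}\le Ht/(24d^2s).
\]
Let $D_r$ and $D_*$ be the blocks of $D$ belonging to copy $r$ and to $C$. Each $M_r=P^\T D_rP$ is a principal submatrix of $M$, and so is non-singular. Define
\[
G_r=M_r^{-1}P^\T D_r,\qquad X_r=G_rZ,\qquad E_r=Z-PX_r,
\]
\[
\Gamma=\gamma^2\sum_rE_r^\T D_rE_r+C^\T D_*C .
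\]
Eliminating $\alpha_1,\dots,\alpha_t$ from the normal equations shows that the rows of $G$ belonging to $\beta$ are
\begin{equation}\label{Gbeta}
G_\beta=\Gamma^{-1}\big(\gamma E_1^\T D_1,\ \dots,\ \gamma E_t^\T D_t,\ C^\T D_*\big).
\end{equation}
The rows belonging to $\alpha_r$ are
\begin{equation}\label{Galpha}
(0,\dots,0,G_r,0,\dots,0)-\gamma X_rG_\beta .
\end{equation}

\noindent\textit{Step 1: the weighted residuals are small.} The last diagonal block of $GF=I_p$ reads
\[
G_\beta\binom{\gamma\,1_t\otimes Z}{0}+\Gamma^{-1}C^\T D_*C=I_d .
\]
By (\ref{coupling}), the first term has norm at most $b\sqrt{3m/s}=1/2$. The matrix $C^\T D_*C$ is diagonal with entries at most $1/H$. Hence $\|\Gamma\|\le2/H$. By (\ref{Gbeta}),
\[
\gamma^2\sum_r\|D_rE_r\|_F^2\le\|\Gamma G_\beta\|_F^2\le4db^2/H^2,
\]
that is,
\[
\frac1t\sum_r\|D_rE_r\|_F^2\le\frac{ds^2}{3mH^2}.
\]

\noindent\textit{Step 2: choice of a copy.} A diagonal block of $M^{-1}$ dominates the inverse of the corresponding block of $M$. Thus $t^{-1}\sum_r\tr M_r^{-1}\le H/(24d^2s)$. Divide this inequality and the last one by their right-hand sides, and add. We find a copy $r$ for which
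\begin{equation}\label{copy}
\|D_rE_r\|_F\le\frac sH\sqrt{\frac{2d}{3m}},\qquad \|M_r^{-1}\|\le\frac H{12d^2s}.
\end{equation}
Fix this $r$. By (\ref{Galpha}) and $\|X_r\|\le\sqrt{3m}\,\|G_r\|$,
\[
\|G_r\|\le b+\gamma\sqrt{3m}\,b\,\|G_r\|\le b+\tfrac12\|G_r\| .
\]
Hence $\|G_r\|\le2b$.

\medskip\noindent\textit{Step 3: every clause has many well-fitted rows.} Call a row of copy $r$ \emph{good} if all entries of the corresponding row of $\sqrt K E_r$ have modulus less than $1/2$. Otherwise call it \emph{bad}. Then $\sum_{\rm bad}\xi_i^2\le4K\|D_rE_r\|_F^2$. There are at most $3mK$ rows, so by the Cauchy--Schwarz inequality and (\ref{copy}),
\[
\sum_{\rm bad}\xi_i\le2K\sqrt{2d}\,s/H .
\]
Each row $P_i^\T$ of $P$ has squared length $(d+1)/K\le2d/K$. Therefore
\[
\Big\|M_r^{-1}\sum_{\rm bad}\xi_iP_iP_i^\T\Big\|
\le\frac H{12d^2s}\cdot\frac{4\sqrt2\,d^{3/2}s}H<\frac12 .
\]
Let $P'$ be $P$ with its bad rows replaced by zero. Since $G_rP=I$, the last display says that $\|G_rP'-I\|<1/2$. Thus $|P'u|\ge1/(4b)$ for every unit vector $u$.

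Take $u$ to be the coordinate vector of clause $c$. Then $K|P'u|^2$ is the number of good rows belonging to $c$. This number is therefore at least $K/(16b^2)=3mK/(4s)$. So every clause has a cluster with at least $K/(4s)$ good rows. Call such a cluster \emph{selected}.

\medskip\noindent\textit{Step 4: the selected literals are consistent.} Suppose that $(j,1)$ is selected in clause $c$ and that $(j,-1)$ is selected in clause $c'$. Let $\Omega_+,\Omega_-\subset\{-1,1\}^d$ index the good rows of these two clusters. Let $x_c^\T$ and $x_{c'}^\T$ be the rows of $X_r$ belonging to the two clauses, and let $Y^\T$ be the block of $X_r$ belonging to variable $j$. For $z\in\Omega_+$ and $z'\in\Omega_-$, the vectors
\[
z-x_c-Yz\qquad\text{and}\qquad -z'-x_{c'}-Yz'
\]
have all entries less than $1/2$ in modulus. Adding them shows that $z-z'$ differs from $x_c+x_{c'}+Y(z+z')$ by less than $1$ in every entry.

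The entries of $z-z'$ lie in $\{-2,0,2\}$. Hence $z+z'$ determines $z-z'$, and so determines the pair $(z,z')$. As $z+z'$ takes at most $3^d$ values,
\[
4^d/(4s)^2\le|\Omega_+||\Omega_-|\le3^d .
\]
(This is the elementary bound on uniquely decodable pairs for the binary adder channel; see Kasami and Lin, 1976.) But $(4/3)^6>4$ and $d=6\log_2(4s)$, so that $(4/3)^d>(4s)^2$. This is a contradiction.

We may therefore make all selected literals true. By Step 3 this satisfies every clause. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

For the matrix (\ref{instance}),
\[
t\le p\le3mdt,\qquad dH\le N\le2dH,\qquad H\le4^6t^8,\qquad d=O(\log t).
\]
Fix a large constant $C_0$ and choose $t$ of order $m^{C_0}$. Then $F$ can be written down in time polynomial in $m$. By repeating clauses we may assume that $m$ is large.

For (i), let $t$ be a power of $16$ and $s=\sqrt t$. Here $(N+1)I_\nu=V+NB$. By Lemma \ref{lem:gap},
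\begin{equation}\label{thresholds}
\begin{aligned}
(N+1)I_\nu^*&\le U_1:=336m^3d^2H&&\text{if the formula is satisfiable},\\
(N+1)I_\nu^*&\ge U_2:=H\sqrt t/(48md^2)&&\text{if it is not}.
\end{aligned}
\end{equation}
The ratio $U_2/U_1$ is a constant multiple of $\sqrt t/(m^4d^4)$. It exceeds $p^{1/2-\epsilon}$ when $C_0$ and $m$ are large. By (\ref{orig}), whether a rational design has $V+NB<U_2$ can be decided in polynomial time, by testing a rational matrix for positive definiteness. An algorithm as in (i) would therefore decide satisfiability, which is NP-complete for these formulas.

For (ii), let $s$ be the least power of $4$ that is at least $t^a$. Put $V_0=288m^3d^2H$ and $B_0=24m$. The two thresholds in Lemma \ref{lem:gap}(b) exceed $V_0$ and $B_0$ by factors that are, up to constants, at least
\[
t^{1-a}/(m^3d^4)\qquad\text{and}\qquad t^a/m^2 .
\]
These exceed $p^{1-a-\epsilon}$ and $p^{a-\epsilon}$ when $C_0$ and $m$ are large. Run the algorithm for its allotted time. Its output lies below both thresholds if the formula is satisfiable, and cannot do so otherwise.

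For (iii), take the formula whose clauses are a variable and its negation, so that $m=3$ after appending. Let $t\to\infty$ through powers of $16$, with $s=\sqrt t$. Choose $L=Q^\T$, for which $B_L=1$. Since $A\succeq\frac12I_p$, we have $|l_i|^2=f_i^\T A^{-1}f_i\le2|f_i|^2$. Also
\[
\sum|f_i|\le3mKt\sqrt{(2d+1)/K}+d\sqrt H=O(d\sqrt H).
\]
Thus $(N+1)\Phi_\nu^*=O(d^2H)$. By (\ref{thresholds}), $I_\nu^*/\Phi_\nu^*$ is at least a constant multiple of $\sqrt t/d^4$. Since $p$ is of order $td$ and $d$ is of order $\log p$, (iii) follows. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:equiv}}

Suppose that a test exists, and apply it to the instances used for Theorem \ref{thm:main}(i). If the formula is not satisfiable, then some design is accepted, and by (\ref{thresholds}) it has $V+NB\ge U_2$. If the formula is satisfiable, then every accepted design has
\[
V+NB\le p^{1/2-\epsilon}U_1<U_2 .
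\]
An accepted design with $V+NB\ge U_2$, together with its auxiliary data, is therefore a certificate of unsatisfiability. It has polynomial length and can be checked in polynomial time. Hence $\mathrm{NP}=\mathrm{coNP}$. \hfill$\square$

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Amaldi, E., Kann, V. (1995). The complexity and approximability of finding maximum feasible subsystems of linear relations. \emph{Theoret. Comput. Sci.} 147, 181--210.

Bazgan, C., Santha, M., Tuza, Z. (1999). On the approximation of finding a(nother) Hamiltonian cycle in cubic Hamiltonian graphs. \emph{J. Algorithms} 31, 249--268.

Box, G.E.P., Draper, N.R. (1959). A basis for the selection of a response surface design. \emph{J. Amer. Statist. Assoc.} 54, 622--654.

\v Cern\'y, M., Hlad\'ik, M. (2012). Two complexity results on $c$-optimality in experimental design. \emph{Comput. Optim. Appl.} 51, 1397--1408.

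Chandrasekaran, R., Kabadi, S.N., Murty, K.G. (1982). Some NP-complete problems in linear programming. \emph{Oper. Res. Lett.} 1, 101--104.

Elfving, G. (1952). Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.} 23, 255--262.

Fang, Z., Wiens, D.P. (2000). Integer-valued, minimax robust designs for estimation and extrapolation in heteroscedastic, approximately linear models. \emph{J. Amer. Statist. Assoc.} 95, 807--818.

Fedorov, V.V. (1989). Optimal design with bounded density: optimization algorithms of the exchange type. \emph{J. Statist. Plann. Inference} 22, 1--13.

Gr\"otschel, M., Lov\'asz, L., Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

Hardt, M., Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. \emph{Proc. 26th Conference on Learning Theory}.

Hu, R., Wiens, D.P. (2026). Minimax robust designs for M-estimated models. arXiv:2604.21998.

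Huber, P.J. (1975). Robustness and designs. In: \emph{A Survey of Statistical Design and Linear Models} (J.N. Srivastava, ed.). North-Holland.

Karson, M.J., Manson, A.R., Hader, R.J. (1969). Minimum bias estimation and experimental design for response surfaces. \emph{Technometrics} 11, 461--475.

Kasami, T., Lin, S. (1976). Coding for a multiple-access channel. \emph{IEEE Trans. Inform. Theory} 22, 129--137.

Kiefer, J., Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 363--366.

Nikolov, A., Singh, M., Tantipongpipat, U. (2019). Proportional volume sampling and approximation algorithms for A-optimal design. \emph{Proc. 30th ACM--SIAM Symposium on Discrete Algorithms}.

Sacks, J., Ylvisaker, D. (1984). Some model robust designs in regression. \emph{Ann. Statist.} 12, 1324--1348.

Sagnol, G. (2011). Computing optimal designs of multiresponse experiments reduces to second-order cone programming. \emph{J. Statist. Plann. Inference} 141, 1684--1708.

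Welch, W.J. (1982). Algorithmic complexity: three NP-hard problems in computational statistics. \emph{J. Statist. Comput. Simul.} 15, 17--25.

Wiens, D.P. (1998). Minimax robust designs and weights for approximately specified regression models with heteroscedastic errors. \emph{J. Amer. Statist. Assoc.} 93, 1440--1450.

Wiens, D.P. (2000). Robust weights and designs for biased regression models: least squares and generalized M-estimation. \emph{J. Statist. Plann. Inference} 83, 395--412.

Wiens, D.P. (2015). Robustness of design. In: \emph{Handbook of Design and Analysis of Experiments}, Chapter 20. Chapman \& Hall/CRC.

Wiens, D.P. (2018). I-robust and D-robust designs on a finite design space. \emph{Statist. Comput.} 28, 241--258.

Yzenbrandt, K., Zhou, J. (2022). Minimax robust designs for regression models with heteroscedastic errors. \emph{Metrika} 85, 203--222.

\endgroup
\end{document}
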